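# A Short Proof of the Limit Theorems for Fixed Step Size Recursive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucklew, Kurtz and Sethares showed that a recursive algorithm with a small fixed step size and a stationary ergodic input follows an ordinary differential equation (ODE), even when the update is discontinuous and the ODE has many solutions. A short proof of this theorem is given with no added hypotheses. The drift is bounded above and below on balls, and Birkhoff's theorem is applied to the bounds. One inequality results. For a large ball it gives compactness, and for a small ball it gives the derivative of the limit.

The same lemma yields their almost sure version and their Gaussian limit for the fluctuations. The almost sure statement, as printed, needs a qualification on the stopping radius. The qualification is supplied, with an example showing that it cannot be dropped.

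## 1. Introduction

An adaptive filter makes many small corrections, each of them noisy, and its behavior is governed by their average. The Least Mean Square (LMS) algorithm and its signed variants all have the form

$$W_{k+1}=W_k+\mu H(W_k,Y_k,U_{k+1}), \tag{1}$$

with parameter error $W_k\in\mathbb R^d$, input $Y_k$, disturbance $U_k$ and step size $\mu>0$. Write $[z]$ for the integer part of $z$, and put

$$W_\mu(t)=W_{[t/\mu]}. \tag{2}$$

The main theorem of Bucklew, Kurtz and Sethares [1] says that, as $\mu\to0$, this process follows the averaged equation

$$W(t)=w_0+\int_0^t\hat H(W(s))\,ds \tag{3}$$

until it leaves a given ball. No mixing rate, Lipschitz condition or second moment is required. Under further assumptions, they also find the Gaussian limit of

$$V_\mu(t)=\mu^{-1/2}\big(W_\mu(t)-W(t)\big). \tag{4}$$

The ODE method goes back to Ljung [3] and is developed in the books [4]–[6]. Its central difficulty is that the ergodic theorem applies to a fixed parameter, whereas $W_k$ moves and depends on the input. For general ergodic inputs there are two customary remedies.

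The first cuts time into blocks and freezes the parameter on each block [6]–[8]. One must bound the accumulated freezing error, average at the frozen values, and pass to the limit in a Riemann sum. The second uses occupation measures [9]. It requires convergence of random measures on the input space, followed by a uniform integrability argument. In both, compactness of the paths is a separate matter.

The proof below has no partition of time, no uniform ergodic theorem and no random measures. While the path stays in a ball, the drift lies between its infimum and its supremum over that ball. These bounds do not involve the path, so the scalar ergodic theorem applies to them. Shrinking the ball then determines the derivative of any limit. Beyond elementary measure theory and weak convergence, the main theorem needs only Birkhoff's theorem, Doob's inequality and the Arzelà–Ascoli theorem.

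The individual devices have precedents. Suprema over small balls appear in Wald's consistency proof [10]. Pathwise compactness arguments are used by Kushner and Clark [5], and identifying a limit by its local increments is customary for fluid limits of queues [11]. The averaging argument closest in spirit is the stroboscopic method of Lakrib and Sari [12]. It uses nonstandard analysis and assumes continuity in the state uniformly in time, which already fails for LMS with unbounded inputs. For the Gaussian limit, we use a comparison with a linear equation in the manner of Khas'minskii [7], and a change of measure familiar from stable convergence [13].

The paper [1] prints no proofs. Its authors' journal treatment [2] was not available for this work, so the comparison above is with the established methods and not with the text of [2].

## 2. Principal Theorems

Let $D$ be the space of right continuous paths on $[0,\infty)$ with left limits, with the Skorohod topology, and let $\Rightarrow$ denote weak convergence. Put $\|x\|_T=\sup_{t\le T}|x(t)|$. Convergence in every $\|\cdot\|_T$ is abbreviated u.o.c. (uniformly on compacts). It implies convergence in $D$, and is equivalent to it when the limit is continuous. Limits and relative compactness refer to $\mu\to0$. Probability spaces are complete, so the suprema below are measurable.

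**Assumption (C.1)** The sequence $\{Y_k\}$ is stationary and ergodic, and $U_{k+1}=q(W_k,Y_k,\psi_k)$, where $\{\psi_k\}$ is i.i.d. and independent of $\{Y_k\}$. The initial value $W_0=W_\mu(0)$ is independent of $\{(Y_k,\psi_k)\}$. The function $h(w,y,z)=H(w,y,q(w,y,z))$ is measurable, and $h(w,y,\psi_0)$ is integrable for each $(w,y)$.

Define

$$\bar H(w,y)=E\,h(w,y,\psi_0),\qquad \hat H(w)=E\,\bar H(w,Y_0),\qquad \beta_k^K=\sup_{|w|\le K}|h(w,Y_k,\psi_k)|. \tag{5}$$

**Assumption (C.2)** $\bar H$ is continuous in $w$, and $E\beta_0^K<\infty$ for every $K$.

It follows that $E\sup_{|w|\le K}|\bar H(w,Y_0)|\le E\beta_0^K<\infty$. Here and below, continuity is required only in $w$, where [1] requires it jointly in all variables. The hypotheses of [1] therefore imply ours.

For a path $x$, let $\tau^K(x)=\inf\{t:|x(t)|\ge K\}$. Write $\tau_\mu^K=\tau^K(W_\mu)$.

**Theorem 2.1** *Assume C.1, C.2, and $W_\mu(0)\to w_0$ in probability. For each $K$, the stopped processes $W_\mu(\cdot\wedge\tau_\mu^K)$ are relatively compact in law. Every limit point $W$ almost surely satisfies (3) for $t<\tau^K(W)$.*

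Almost sure convergence uses a different continuity condition.

**Assumption (C.2a)** For each fixed $w$, the function $h(\cdot,Y_0,\psi_0)$ is almost surely continuous at $w$. Also $E\beta_0^K<\infty$ for every $K$.

**Corollary 2.1** *Assume C.1, C.2a, and $W_\mu(0)\to w_0$ almost surely. Suppose that any two solutions of (3) agree where both are defined. Let $W$ be the maximal solution, defined on $[0,\zeta)$, and put $\tau^K=\tau^K(W)$. With probability one:*

*(i) $\|W_\mu-W\|_T\to0$ for every $T<\zeta$.*

*(ii) $\|W_\mu(\cdot\wedge\tau_\mu^K)-W\|_T\to0$ for every $K$ and every finite $T\le\tau^K$.*

*(iii) $W_\mu(\cdot\wedge\tau_\mu^K)\to W(\cdot\wedge\tau^K)$ u.o.c. whenever $\tau^K=\inf\{t:|W(t)|>K\}$. This condition holds for all but countably many $K$.*

In [1], conclusion (iii) is stated without a condition on $K$. Section 4.2 shows that it is false in that form.

For the fluctuations, let $\bar G(w,y)$ be the covariance matrix of $h(w,y,\psi_0)$, and let $\hat G(w)=E\,\bar G(w,Y_0)$. Set

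$$\tilde M_\mu(t)=\sqrt\mu\sum_{k<[t/\mu]}\big(h(W_k,Y_k,\psi_k)-\bar H(W_k,Y_k)\big), \tag{6}$$

$$L_\mu(t)=\sqrt\mu\sum_{k<[t/\mu]}\big(\bar H(W(k\mu),Y_k)-\hat H(W(k\mu))\big). \tag{7}$$

**Assumption (C.3)** $\bar G$ and $\partial_w\bar H$ exist and are continuous in $w$. For every $K$, the variables $(\beta_0^K)^2$, $\sup_{|w|\le K}|\bar G(w,Y_0)|$ and $\sup_{|w|\le K}|\partial_w\bar H(w,Y_0)|$ are integrable.

**Assumption (C.4)** $L_\mu\Rightarrow L$, a Brownian motion which may be time inhomogeneous.

**Theorem 2.2** *Assume C.1–C.4, that (3) has a solution on $[0,\infty)$, and that $W_\mu(0)\to w_0$ and $V_\mu(0)\to v_0$ in probability. Then $(\tilde M_\mu,L_\mu)\Rightarrow(\tilde M,L)$, where $\tilde M$ is a mean zero Brownian motion, independent of $L$, with covariance $\int_0^t\hat G(W(s))\,ds$. Moreover $V_\mu\Rightarrow V$, where*

$$V(t)=v_0+\tilde M(t)+L(t)+\int_0^t\partial_w\hat H(W(s))V(s)\,ds. \tag{8}$$

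## 3. Proofs

### 3.1 The Averaging Lemma

Let $\{\xi_k\}$ be a stationary ergodic sequence in any measurable space. Let $f(w,\xi)$ be measurable, with $w$ and the values of $f$ in Euclidean spaces. Assume that

- $E\sup_{|w|\le K}|f(w,\xi_0)|<\infty$ for every $K$;
- for each fixed $w$, $f(\cdot,\xi_0)$ is almost surely continuous at $w$.

By dominated convergence, $\hat f(w)=Ef(w,\xi_0)$ is continuous.

**Lemma 3.1** *On a single event of probability one, the following holds for every sequence $\mu\to0$ and every choice of paths $x_\mu\in D$. Put*

$$I_\mu(t)=\int_0^t f\big(x_\mu(s),\xi_{[s/\mu]}\big)\,ds.$$

*(a) If $\sup_\mu\|x_\mu\|_T<\infty$ for every $T$, then a subsequence of $\{I_\mu\}$ converges u.o.c.*

*(b) If $x_\mu\to x$ u.o.c. and $x$ is continuous, then $I_\mu\to\int_0^{\cdot}\hat f(x(s))\,ds$ u.o.c.*

*Proof.* Working with one coordinate at a time, take $f$ real. For an open ball $B$ with rational center and radius, define

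$$f_B^-(\xi)=\inf_{w\in B}f(w,\xi),\qquad f_B^+(\xi)=\sup_{w\in B}f(w,\xi),\qquad m_B^\pm=Ef_B^\pm(\xi_0).$$

There are countably many such balls. By Birkhoff's theorem, almost surely $\sum_{k<n}f_B^\pm(\xi_k)=nm_B^\pm+o(n)$ for all of them. Fix such an outcome. For each $\varepsilon>0$, the error is at most $\varepsilon n+C_{B,\varepsilon}$. Interpolating linearly and multiplying by $\mu$ gives

$$J_{B,\mu}^\pm(t):=\int_0^t f_B^\pm(\xi_{[s/\mu]})\,ds\ \longrightarrow\ m_B^\pm\,t\quad\text{u.o.c.} \tag{9}$$

Whenever $x_\mu$ stays in $B$ during $[s,t]$,

$$J_{B,\mu}^-(t)-J_{B,\mu}^-(s)\ \le\ I_\mu(t)-I_\mu(s)\ \le\ J_{B,\mu}^+(t)-J_{B,\mu}^+(s). \tag{10}$$

(a) Choose $B$ to contain all the paths up to time $T$. The continuous functions $J_{B,\mu}^\pm$ converge uniformly on $[0,T]$, so they are equicontinuous there. By (10), so are the $I_\mu$. Since $I_\mu(0)=0$ and $T$ is arbitrary, the Arzelà–Ascoli theorem applies.

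(b) By (a), it suffices to identify any subsequential limit $I$. Fix $t_0$ and a ball $B$ containing $x(t_0)$. On some neighborhood of $t_0$, the path $x_\mu$ stays in $B$ for all small $\mu$. By (9) and (10),

$$m_B^-\le\frac{I(t)-I(t_0)}{t-t_0}\le m_B^+$$

for $t\ne t_0$ in that neighborhood. As $B$ shrinks to any point $w$, the deterministic numbers $m_B^\pm$ both tend to $\hat f(w)$, by dominated convergence. Hence $I'(t_0)=\hat f(x(t_0))$ at every $t_0$. This derivative is continuous and $I(0)=0$, which proves (b). ∎

The paths $x_\mu$ may depend on $\{\xi_k\}$ in any way. Since the limits are continuous, they are unchanged if $I_\mu(t)$ is replaced by $I_\mu(t_\mu)$, where $t_\mu=\mu[t/\mu]$. The lemma therefore applies to sums as well as integrals.

### 3.2 Proof of Theorem 2.1

Fix $K$. Write $\tau_\mu=\tau_\mu^K$, $\beta_k=\beta_k^K$ and $W_\mu^*=W_\mu(\cdot\wedge\tau_\mu)$.

**Removing the disturbance.** Let $\mathcal G_k$ be generated by $W_0$, the entire sequence $\{Y_j\}$, and $\psi_0,\dots,\psi_{k-1}$. Then $W_k$ is $\mathcal G_k$-measurable and $\psi_k$ is independent of $\mathcal G_k$. Put

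$$h_k=1_{\{k\mu<\tau_\mu\}}h(W_k,Y_k,\psi_k),\qquad N_\mu(t)=\mu\sum_{k<[t/\mu]}\big(h_k-E[h_k\mid\mathcal G_k]\big).$$

We have $|h_k|\le\beta_k$ and $E[h_k\mid\mathcal G_k]=1_{\{k\mu<\tau_\mu\}}\bar H(W_k,Y_k)$.

Split $h_k$ according to whether $|h_k|\le c$, and center each part. Doob's $L^2$ inequality for the bounded part, and the triangle inequality for the other, give

$$E\|N_\mu\|_T\le 2c\sqrt{\mu T}+2T\,E[\beta_0;\ \beta_0>c].$$

Letting $\mu\to0$ and then $c\to\infty$ shows that $E\|N_\mu\|_T\to0$. Every sequence $\mu\to0$ thus has a subsequence along which, almost surely, $N_\mu\to0$ u.o.c. and $W_\mu(0)\to w_0$. Work along this subsequence.

**The pathwise limit.** Let $\pi$ be the nearest point projection onto $\{|w|\le K\}$. Summing (1) gives

$$W_\mu^*(t)=W_\mu(0)+N_\mu(t)+I_\mu(t_\mu\wedge\tau_\mu),\qquad I_\mu(t)=\int_0^t\bar H\big(\pi W_\mu^*(s),Y_{[s/\mu]}\big)\,ds. \tag{11}$$

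Fix an outcome for which the two limits above hold and Lemma 3.1 applies to $f=\bar H$. By part (a), every subsequence has a further subsequence along which $I_\mu\to I$ u.o.c. and $\tau_\mu\to\tau\in[0,\infty]$. By (11), $W_\mu^*$ then converges u.o.c. to the continuous path $x=w_0+I(\cdot\wedge\tau)$. By part (b),

$$x(t)=w_0+\int_0^{t\wedge\tau}\hat H(\pi x(s))\,ds.$$

If $\tau<\infty$, then $|x(\tau)|=\lim|W_\mu(\tau_\mu)|\ge K$. So $\tau\ge\tau^K(x)$ in all cases, and $x$ satisfies (3) for $t<\tau^K(x)$. Also $x$ is Lipschitz with constant $b=\max_{|w|\le K}|\hat H(w)|$.

**Convergence in law.** Let $S$ be the set of all $b$-Lipschitz paths $x$ which start at $w_0$ and satisfy (3) for $t<\tau^K(x)$. Let $\rho(x,y)=\sum_{n\ge1}2^{-n}(1\wedge\|x-y\|_n)$. We have shown that

$$\rho(W_\mu^*,S)\to0\quad\text{almost surely.} \tag{12}$$

The set $S$ is closed. Indeed, if $x_n\to x$ u.o.c. with $x_n\in S$ and $t<\tau^K(x)$, then $t<\tau^K(x_n)$ for large $n$, and (3) passes to the limit. By the Arzelà–Ascoli theorem, $S$ is compact.

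In a fixed dense sequence of $S$, choose the first point within $\rho(W_\mu^*,S)+\mu$ of $W_\mu^*$. These random points lie in a compact metric space, so their laws have a weakly convergent subsequence. By (12), $W_\mu^*$ has the same weak limit. Thus every sequence $\mu\to0$ has a subsequence along which $W_\mu^*$ converges to a law carried by $S$. This proves both assertions. ∎

Two broader readings of the statement are also covered.

- If $w_0$ is random, let the paths in $S$ have arbitrary initial values, with $x(0)$ in place of $w_0$ in (3). Then $S$ is closed and each $S\cap\{|x(0)|\le R\}$ is compact. The chosen points have tight initial values, so the last step still applies.
- If the whole family $\{W_\mu(0):\mu>0\}$ is tight, relative compactness holds over all $\mu>0$. For $\mu$ bounded away from zero, the jumps are separated by a fixed gap and $E\|W_\mu^*-W_\mu(0)\|_T\le TE\beta_0$. These two facts give tightness in $D$.

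### 3.3 Proof of Corollary 2.1

The sequence $\xi_k=(Y_k,\psi_k)$ is ergodic, being the product of an ergodic sequence and an independent i.i.d. sequence. By C.2a, Lemma 3.1 applies to $f=h$, and $\hat f=\hat H$.

Equation (11) holds with $h$ and $\xi$ in place of $\bar H$ and $Y$, and with $N_\mu=0$. No preliminary subsequence is needed. The pathwise argument therefore gives (12) as $\mu\to0$, for all $K$ on one event of probability one.

Given $T<\zeta$, choose $K>\|W\|_T$. By uniqueness, each $x\in S$ agrees with $W$ up to time $T\wedge\tau^K(x)$. This forces $\tau^K(x)>T$, so $x=W$ on $[0,T]$. By (12), $\|W_\mu^*-W\|_T\to0$. In particular $\tau_\mu^K>T$ for small $\mu$, and (i) follows.

Now let $K$ be arbitrary, and put $\tau^{K+}=\inf\{t:|W(t)|>K\}$. If $\zeta<\infty$, then $W$ is unbounded and $\tau^{K+}<\zeta$. In every case, (i) gives

$$\tau^K\le\liminf\tau_\mu^K\le\limsup\tau_\mu^K\le\tau^{K+}.$$

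Together with (i) and the continuity of $W$, this proves the limits in (ii) and (iii). The intervals $(\tau^K,\tau^{K+})$ are disjoint for distinct $K$, so only countably many are nonempty. ∎

### 3.4 Proof of Theorem 2.2

Like [1], we use the martingale central limit theorem. The following form is contained in [14, Theorem VIII.3.33]; see also [15, Theorem 7.1.4].

*For each $\mu$, on a probability space which may depend on $\mu$, let $\Delta_k$ be square integrable, $\mathcal G_{k+1}$-measurable random vectors with $E[\Delta_k\mid\mathcal G_k]=0$. Suppose that, for all $t,\varepsilon>0$,*

$$\sum_{k<[t/\mu]}E[\Delta_k\Delta_k^\top\mid\mathcal G_k]\to\Sigma(t)\ \text{ in probability},\qquad \sum_{k<[t/\mu]}E\big[|\Delta_k|^2;\ |\Delta_k|>\varepsilon\big]\to0, \tag{13}$$

*where $\Sigma$ is deterministic and continuous. Then $\sum_{k<[\cdot/\mu]}\Delta_k$ converges weakly to the continuous mean zero Gaussian process with independent increments and covariance $\Sigma(t)$.*

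By C.3 and dominated convergence, $\hat H$ is $C^1$ with $\partial_w\hat H(w)=E\,\partial_w\bar H(w,Y_0)$. The solution $W$ is therefore unique and $C^2$.

Section 3.2 shows that $\rho(W_\mu^*,S)\to0$ in probability for each $K$. The uniqueness argument of Section 3.3 turns this into $\|W_\mu-W\|_T\to0$ in probability for every $T$. It suffices to prove the theorem along a subsequence of any given sequence, so we may assume that

$$W_\mu\to W\quad\text{u.o.c., almost surely.} \tag{14}$$

**The driving noise.** Put

$$\Delta_k=\sqrt\mu\,1_{\{|W_k-W(k\mu)|\le1\}}\big(h(W_k,Y_k,\psi_k)-\bar H(W_k,Y_k)\big),\qquad M_\mu(t)=\sum_{k<[t/\mu]}\Delta_k.$$

Fix $T$ and take $K=\|W\|_T+1$. By (14), almost surely all the indicators with $k\mu\le T$ equal one for small $\mu$. Then $M_\mu=\tilde M_\mu$ on $[0,T]$, and for $t\le T$ the first sum in (13) is $\mu\sum_{k<[t/\mu]}\bar G(W_k,Y_k)$. By Lemma 3.1(b), this tends to $\int_0^t\hat G(W(s))\,ds$.

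For $k\mu\le T$ we have $|\Delta_k|\le\sqrt\mu\,\gamma_k$, where $\gamma_k=\beta_k^K+\sup_{|w|\le K}|\bar H(w,Y_k)|$. By C.3 and Jensen's inequality, $E\gamma_0^2<\infty$. The second sum in (13) is at most $T\,E[\gamma_0^2;\ \gamma_0>\varepsilon/\sqrt\mu]$, which tends to zero.

The pair $\Lambda_\mu=(V_\mu(0),L_\mu)$ is $\mathcal G_0$-measurable. Its components are independent, so $\Lambda_\mu\Rightarrow\Lambda=(v_0,L)$. Let $F$ be continuous with $1\le F\le2$, and change the probability measure by the density $F(\Lambda_\mu)/EF(\Lambda_\mu)$.

This density is $\mathcal G_0$-measurable, so it changes no conditional expectation given $\mathcal G_k$. It is at most $2$, so (13) remains true. The martingale central limit theorem under the new measures gives, for every bounded continuous $g$,

$$E[F(\Lambda_\mu)g(M_\mu)]\to EF(\Lambda)\,Eg(\tilde M).$$

By linearity this holds for every bounded continuous $F$. The marginals are tight, and such products determine a joint law. Hence $(\Lambda_\mu,\tilde M_\mu)\Rightarrow(\Lambda,\tilde M)$, with $\tilde M$ independent of $\Lambda$.

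**The linear equation.** Define

$$a(w,w',y)=\int_0^1\partial_w\bar H\big(w+\theta(w'-w),y\big)\,d\theta,\qquad A_k=a(W(k\mu),W_k,Y_k).$$

Then $\bar H(W_k,Y_k)-\bar H(W(k\mu),Y_k)=\sqrt\mu\,A_kV_\mu(k\mu)$. Introduce the operators

$$\mathcal A_\mu u(t)=\mu\sum_{k<[t/\mu]}A_ku(k\mu),\qquad \mathcal Au(t)=\int_0^t\partial_w\hat H(W(s))u(s)\,ds.$$

Subtracting (3) from the summed form of (1) gives the exact identity

$$V_\mu=Z_\mu+\mathcal A_\mu V_\mu,\qquad Z_\mu=V_\mu(0)+\tilde M_\mu+L_\mu+r_\mu, \tag{15}$$

where

$$r_\mu(t)=\mu^{-1/2}\Big(\mu\sum_{k<[t/\mu]}\hat H(W(k\mu))-\int_0^t\hat H(W(s))\,ds\Big).$$

Since $\hat H\circ W$ is $C^1$, we have $\|r_\mu\|_T=O(\sqrt\mu)$. Thus $Z_\mu\Rightarrow v_0+\tilde M+L$, which is continuous.

Let $\hat V_\mu$ solve $\hat V_\mu=Z_\mu+\mathcal A\hat V_\mu$. The solution map of this equation is deterministic and linear, and by Gronwall's inequality it is bounded in each $\|\cdot\|_T$. The continuous mapping theorem gives $\hat V_\mu\Rightarrow V$, the solution of (8). It remains to show that $\|V_\mu-\hat V_\mu\|_T\to0$ in probability.

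**The comparison.** Using the operator norm for matrices, choose $C>T\,E\sup_{|w|\le K}|\partial_w\bar H(w,Y_0)|$. By (14) and Birkhoff's theorem, almost surely $\mu\sum_{k<[T/\mu]}|A_k|\le C$ for small $\mu$. Both operators then have norm at most $C$ for $\|\cdot\|_T$. By (15),

$$V_\mu-\hat V_\mu=(\mathcal A_\mu-\mathcal A)\hat V_\mu+\mathcal A_\mu(V_\mu-\hat V_\mu).$$

The discrete Gronwall inequality therefore gives, for any continuous path $u$,

$$\|V_\mu-\hat V_\mu\|_T\le e^C\Big(\|(\mathcal A_\mu-\mathcal A)u\|_T+2C\|\hat V_\mu-u\|_T\Big). \tag{16}$$

Apply Lemma 3.1(b) with $f((w,w',v),y)=a(w,w',y)v$ and $x_\mu(t)=(W(t_\mu),W_\mu(t),u(t_\mu))$. It shows that $\|(\mathcal A_\mu-\mathcal A)u\|_T\to0$ almost surely for each continuous $u$.

Given $\varepsilon>0$, the separability of $C[0,T]$ provides continuous paths $u_1,\dots,u_n$ with

$$P\big(\min_i\|V-u_i\|_T<\varepsilon\big)>1-\varepsilon.$$

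Since $\hat V_\mu\Rightarrow V$ and $V$ is continuous, the same inequality holds for $\hat V_\mu$ when $\mu$ is small. Using the nearest $u_i$ in (16), we obtain

$$\limsup_{\mu\to0}P\big(\|V_\mu-\hat V_\mu\|_T>e^C(1+2C)\varepsilon\big)\le\varepsilon.$$

As $\varepsilon$ and $T$ are arbitrary, $V_\mu\Rightarrow V$. ∎

## 4. Examples

### 4.1 LMS and Its Signed Variants

Let the regressors $Y_k=X_k$ be stationary and ergodic with $E|X_0|^2<\infty$. Let the disturbances $\psi_k$ be i.i.d., integrable and independent of the regressors, with a bounded density $f_u$. The four algorithms of [1] have

$$h(w,x,z)=-\phi(x)\,\chi(x^\top w+z),$$

where each of $\phi$ and $\chi$ is the identity or the componentwise sign.

For fixed $w$, the event $X_0^\top w+\psi_0=0$ has probability zero, and the moment assumptions give $E\beta_0^K<\infty$. So C.2a holds in all four cases. The discontinuity of $\phi$ is harmless, since no continuity in the input is needed.

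If $\chi$ is the identity, $\hat H$ is affine. If $\chi$ is the sign, then

$$|\hat H(w)-\hat H(w')|\le2\|f_u\|_\infty\,E\big[|\phi(X_0)|\,|X_0|\big]\,|w-w'|.$$

In either case (3) has a unique global solution, and Corollary 2.1 gives $W_\mu\to W$ u.o.c. with probability one.

### 4.2 A Trajectory That Touches the Boundary

Identify $\mathbb R^2$ with $\mathbb C$. Take the noiseless update $H(w)=i(w-1)$, with $W_\mu(0)=\sqrt\mu$ and $K=2$. All the hypotheses of Corollary 2.1 of [1] hold. The solution $W(t)=1-e^{it}$ first touches the circle $|w|=2$ at $\tau^K=\pi$, and never crosses it.

The iterates satisfy $W_k-1=(1+i\mu)^k(\sqrt\mu-1)$. For fixed $T$, small $\mu$ and $k\mu\le T$,

$$|W_k|\le1+(1-\sqrt\mu)\,e^{\mu T/2}<2.$$

Hence $\tau_\mu^K\to\infty$, and the stopped processes converge to $W$ and not to $W(\cdot\wedge\pi)$. The condition on $K$ in Corollary 2.1(iii) therefore cannot be omitted. Theorem 2.1 is unaffected.

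## 5. Conclusion

The ODE limit of [1] follows from the two-sided bound (10), together with a truncated Doob inequality for the disturbance. Applied to the unsmoothed update, the same bound gives almost sure convergence. Applied to the conditional covariance and to the linearized drift, it supplies all the averaging needed for the Gaussian limit. Both theorems are obtained at full strength, with continuity required only in the parameter, and the corollary is obtained in corrected form.
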